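\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\W}{\mathsf W}
\newcommand{\T}{\mathsf T}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\jet}{\mathsf j}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{\textbf{\Large The Minimax Delay and the Minimax Wasserstein Radius\\ for Data-Driven Quickest Change Detection in High Dimension}}
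\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
Quickest detection of a change from the standard Gaussian distribution on $\R^d$ is studied when the change is described only by $n$ training samples. The training distribution is arbitrary, except that it has Kullback--Leibler divergence at most $K$ and Wasserstein distance at least $w$ from the Gaussian. The post-change distribution may lie anywhere within Wasserstein distance $r$ of the training distribution. Let $\gamma$ be the mean time to false alarm, and suppose that $d^k\ll n\ll d^{k+1}$ and $1\ll\log\gamma\ll d^{k+1}$ for an integer $k\ge1$. It is proved that the minimax delay over all stopping rules is asymptotic to $2\log\gamma/(a_k-r)^2$, where $a_k^2=(w^2-(2K-w^2)/k)^+$. If $a_k\le r$, logarithmic delay is impossible. A recursive CuSum test attains the optimum without knowing $K$ or $w$. It is also proved that the smallest Wasserstein uncertainty set that can be built from the data has radius tending to $\sqrt{2K/(k+1)}$. Thus the training data divide the constant in Talagrand's transportation-cost inequality by exactly $k+1$. Both results follow from an identity that computes high-dimensional transport distances from finitely many polynomial coordinates, in which moving a coordinate of degree $m$ is cheaper by a factor $\sqrt m$.}

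\section{Introduction}

In quickest change detection (QCD), one monitors a stream of observations and must react to a change in their distribution with small delay, subject to a bound on false alarms. When both distributions are known, the CuSum test of Page (1954) is optimal (Lorden 1971; Moustakides 1986). When the post-change distribution is known to lie in a suitable uncertainty set, a CuSum test designed for a least favorable distribution is minimax, either exactly (Unnikrishnan, Veeravalli, and Meyn 2011) or to first order (Molloy and Ford 2017).

Xie, Liang, and Veeravalli (2023) proposed to build the uncertainty set from data. Given $n$ samples from a distribution $P$, they take a Wasserstein ball around the empirical distribution, find its least favorable member, and run the resulting distributionally robust (DR) CuSum test. Suppose that the pre-change distribution $Q$ is standard Gaussian, and that the ball has radius $\rho<\W_s(P,Q)/2$ and contains $P$. Their Lemma 4.2 then uses Talagrand's inequality to bound the delay, to first order, by
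\begin{equation}\label{eq:xlv}
\frac{2\log\gamma}{(\W_s(P,Q)-2\rho)^2}.
\end{equation}
This bound needs no model for $P$, and the dimension $d$ does not appear in it. The dimension enters through the radius: a ball of fixed radius around the empirical distribution needs about $d^{d/2}$ samples to contain $P$ (Remark \ref{rem:empirical}). Two questions follow. How small can a valid uncertainty set be for a given sample size, if its center is chosen freely? And what delay can then be guaranteed, by any procedure?

Other non-parametric approaches to QCD use density estimation (Liang and Veeravalli 2023), constraints on the mean (Ram and Ramdas 2026), or conformal martingales (Bhattacharyya and Ramdas 2026). Their optimality theory keeps the observation space fixed as false alarms become rare. In the literature on estimation in Wasserstein distance, the rate $n^{-1/d}$ of Dudley (1969) is minimax (Singh and P\'oczos 2018), and faster rates are known under smoothness (Niles-Weed and Berthet 2022) or low-dimensional structure (Niles-Weed and Rigollet 2022). In learning theory, Hermite approximation of Lipschitz functions gives complexity bounds of the form $d^{O(1/\epsilon^2)}$; see, e.g., Hsu et al.\ (2021). These results do not determine the exact radius or delay.

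We answer both questions when $n$ is polynomial in $d$. Our only regularity assumption is $\KL(P\|Q)\le K$, and some bound of this kind is necessary (Remark \ref{rem:assumptions}). The results are the following, for any order $s\in[1,2)$.
\begin{enumerate}
\item Let $d^k\ll n\ll d^{k+1}$ and $1\ll\log\gamma\ll d^{k+1}$. Suppose that $\W_s(P,Q)\ge w$ and that the post-change distribution is within $\W_2$-distance $r$ of $P$. The minimax delay is
\begin{equation}\label{eq:ak}
\frac{2\log\gamma}{(a_k-r)^2}\,(1+o(1)),\qquad a_k:=\sqrt{\Big(w^2-\frac{2K-w^2}{k}\Big)^+},
\end{equation}
if $a_k>r$, and it is of larger order than $\log\gamma$ otherwise (Theorem \ref{thm:delay}). The lower bound covers all tests, including those that keep learning from the stream. The upper bound is attained by restricting the DR-CuSum design to scores that depend on a few polynomials of degree at most $k$.
\item For the same sample sizes, the minimax radius of a $\W_s$ uncertainty set tends to $\sqrt{2K/(k+1)}$. We also find the exact order in $d$ of the Wasserstein metric entropy of $\{P:\KL(P\|Q)\le K\}$ (Theorem \ref{thm:radius}).
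\item Without training data, \eqref{eq:ak} with $r=0$ gives the minimax delay when $d^k\ll\log\gamma\ll d^{k+1}$. The upper bounds on the radius, and on the delay for $r=0$, extend to all strongly log-concave pre-change distributions.
\end{enumerate}

The quantity $2K-w^2$ is the largest deficit in Talagrand's inequality that the model permits. This deficit has been studied as a question of stability, for example by Mikulincer (2021). In \eqref{eq:ak} it determines the cost of learning the change from data.

Our main tool is a transport identity, Theorem \ref{thm:transport}. It builds on the known decomposition of Gaussian polynomials into nearly independent, nearly Gaussian pieces, due to De and Servedio (2014) and, for sequences, to Herry, Malicet, and Poly (2024); see also Kane (2012) and Jones (2026). Those works describe the \emph{laws} of polynomials. We show that the same pieces, weighted by their degrees, determine the \emph{transport distance} between arbitrary distributions of bounded divergence.

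Section 2 formulates the problem, and Section 3 proves the transport identity. Sections 4 and 5 treat the delay and the radius. Section 6 gives the extensions, and Section 7 concludes. Three lemmas are proved in the appendices.

\section{Problem Setup}

Let $Q=\mathcal N(0,\mathrm{Id})$ on $\R^d$. The observations $X_1,X_2,\dots$ are independent. They have distribution $Q$ before an unknown time $\nu$ and distribution $P'$ from time $\nu$ on. We write $\E_\nu^{P'}$ for the corresponding expectation, and $\mathbb P_\infty,\E_\infty$ when there is no change. The Wasserstein distance of order $s$ for the Euclidean norm $|\cdot|$ is $\W_s$, and $\TV$ is the total variation distance. The norm of $L^2(Q)$ is $\|\cdot\|$. We write $x\ll y$ for $x/y\to0$.

\subsection{Performance Measures and the CuSum Test}

\noindent\textsl{False Alarms and Delay.} Let $\mathcal C(\gamma)$ be the set of stopping times with $\E_\infty[\tau]\ge\gamma$. Lorden's delay is
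\[
\WADD^{P'}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\E_\nu^{P'}\big[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big].
\]

\noindent\textsl{CuSum Test.} For a bounded score $Z$ with $\int e^Z\,dQ=1$, put
\[
S_0=0,\qquad S_t=S_{t-1}^++Z(X_t),\qquad \tau_Z=\inf\{t:S_t\ge\log\gamma\}.
\]
Then $\tau_Z\in\mathcal C(\gamma)$ (Lorden 1971). Since $S_t\ge\sum_{i=\nu}^tZ(X_i)$, Wald's identity gives
\begin{equation}\label{eq:wald}
\WADD^{P'}(\tau_Z)\le\frac{\log\gamma+\sup Z}{\int Z\,dP'}\qquad\text{whenever }\int Z\,dP'>0.
\end{equation}

\subsection{Minimax Robust QCD with Training Data}

Fix $K>0$, $0<w\le\sqrt{2K}$, $r\ge0$, $s\in[1,2)$ and $\delta\in(0,1)$. None of these depends on $d$. Define
\[
\cB_K=\{P:\KL(P\|Q)\le K\},\qquad \cP=\{P\in\cB_K:\W_s(P,Q)\ge w\}.
\]
The training data $\omega=(\omega_1,\dots,\omega_n)$ are i.i.d.\ from an unknown $P$ and independent of the stream. Their empirical distribution is $\widehat P_n$. The post-change distribution satisfies $\W_2(P',P)\le r$, so $r$ measures the mismatch between training and monitoring.

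\begin{definition}[Minimax Delay and Radius]
A \emph{trained test} is a jointly measurable family of stopping times $\tau_\omega\in\mathcal C(\gamma)$. The \emph{minimax delay} $\mathsf D^*$ is the infimum of those $D$ for which some trained test satisfies, for every $P\in\cP$,
\[
\sup_{P':\,\W_2(P',P)\le r}\WADD^{P'}(\tau_\omega)\le D\quad\text{with probability at least }1-\delta\text{ over }\omega.
\]
The \emph{minimax radius} $\mathsf R^*$ is the infimum of those $\rho$ for which some estimator $\widetilde P_\omega$ satisfies, for every $P\in\cB_K$, the bound $\W_s(P,\widetilde P_\omega)\le\rho$ with probability at least $1-\delta$.
\end{definition}

\subsection{Standard Inequalities}

The following facts hold in every dimension. Talagrand's (1996) inequality is
\begin{equation}\label{eq:talagrand}
\W_2^2(P,Q)\le2\KL(P\|Q).
\end{equation}
For $P\in\cB_K$, the data processing inequality gives
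\begin{equation}\label{eq:entropy}
P(A)\le\frac{K+1}{\log(1/Q(A))}.
\end{equation}
If $|f|\le M$ and $\|f\|\le\epsilon<1$, then taking $A=\{|f|>\sqrt\epsilon\}$ gives
\begin{equation}\label{eq:ui}
\int|f|\,dP\le\sqrt\epsilon+\frac{M(K+1)}{\log(1/\epsilon)}.
\end{equation}

Let $L^2(Q)=\bigoplus_{m\ge0}H_m$ be the Hermite decomposition (see Nourdin and Peccati 2012). Elements of $H_m$ are polynomials of degree $m$ and satisfy $\Delta g-x\cdot\nabla g=-mg$. If $f$ has components $f_m$, then $\|\nabla f\|^2=\sum_m m\|f_m\|^2$. By hypercontractivity, $\|fg\|\le C_m\|f\|\|g\|$ for polynomials of degree at most $m$.

For a polynomial $g$ of degree at most $m$, let $\jet_xg=(\nabla^lg(x)/\sqrt{l!})_{l\ge0}$, regarded as a Euclidean vector. Then
\begin{equation}\label{eq:jet}
\sup_{|x'-x|\le R}|g(x')|\le e^{R^2/2}\,|\jet_xg|,\qquad \int|\jet_xg|^2\,dQ(x)\le2^m\|g\|^2.
\end{equation}
The first bound follows from Taylor's formula and the Cauchy--Schwarz inequality. The second holds because $\|\nabla^lg\|^2/l!=\binom{j}{l}\|g\|^2$ for $g\in H_j$, and components of different orders remain orthogonal after differentiation.

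\section{Wasserstein Distance under a Divergence Bound: Reduction to Polynomial Frames}

\subsection{Frames}

In this section, every function or measure on $\R^d$ stands for a sequence of such objects, in an arbitrary sequence of dimensions. The index is suppressed. We fix a free ultrafilter on the indices and write $\Lim$ for the limit along it. Hypotheses need only hold on a set of indices that belongs to the ultrafilter.

This device replaces repeated passage to subsequences. Every bounded real sequence has a $\Lim$, and finitely many such limits are ordinary limits along a common subsequence. A lower bound on $\Lim$ that holds for every free ultrafilter is a lower bound on $\liminf$.

Let $\mathbf H_m$ be the space of sequences $g\in H_m$ of bounded norm, with inner product $\Lim\int gh\,dQ$, modulo null sequences. It is complete, being an ultraproduct of Hilbert spaces (Heinrich 1980).

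\begin{definition}[Frame]
For $m\ge1$, an element $g\in\mathbf H_m$ is \emph{primitive of order $m$} if $\Lim\int gfh\,dQ=0$ for all $f\in\mathbf H_j$, $h\in\mathbf H_{m-j}$ and $1\le j<m$. A \emph{frame} is a finite orthonormal family $g=(g_1,\dots,g_J)$ of primitive elements, of orders $m_1,\dots,m_J$. We choose representatives with $\|g_j\|\le1$. The frame equips $\R^J$ with the norm
\[
|v|_*^2=\sum_{j=1}^J\frac{v_j^2}{m_j}.
\]
\end{definition}

A star on a transport distance means that it is computed with $|\cdot|_*$. We write $G$ for the standard Gaussian measure on $\R^J$, for any $J$. Objects on $\R^J$ do not depend on the suppressed index.

The next lemma is the form we need of the decomposition of De and Servedio (2014) and Herry, Malicet, and Poly (2024), with two simple consequences. A proof is given in Appendix A.

\begin{lemma}\label{lem:frame}
Let $g$ be a frame.
\begin{enumerate}
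\item[(a)] The function $\cE=\sum_{i,j}\big|\nabla g_i\cdot\nabla g_j-m_i\mathbf 1\{i=j\}\big|$ satisfies $\Lim\|\cE\|=0$.
\item[(b)] $\Lim\int u(g)\,dQ=\int u\,dG$ for every bounded continuous $u$.
\item[(c)] For $R,\eta>0$ there are sets $\Omega$ with $\Lim Q(\Omega)=1$ such that $|g(x')-g(x)|_*\le(1+\eta)|x'-x|$ whenever $x\in\Omega$ and $|x'-x|\le R$.
\item[(d)] Let $f:\R^d\to[0,M]$ have uniformly bounded Lipschitz constant, and let $\epsilon>0$. Then $g$ extends to a frame $g'$ such that $\Lim\|f-u(g')\|<\epsilon$ for some continuous $u$ with values in $[0,M]$.
\end{enumerate}
\end{lemma}

Let $P\in\cB_K$. By \eqref{eq:entropy}, the laws of $g$ under $P$ are tight. We denote their weak limit along the ultrafilter by $P_g$. Data processing, part (b), and joint lower semicontinuity of the divergence give $\KL(P_g\|G)\le K$. Also, $\Lim P(\Omega)=1$ in part (c), again by \eqref{eq:entropy}.

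\subsection{The Transport Identity}

Let $\T_R$ be the Wasserstein distance of order 2 for the metric $|x-x'|\wedge R$. It metrizes weak convergence, and it satisfies $\T_R\le\W_2$ and $\T_R\le R\sqrt{\TV}$.

\begin{theorem}[Transport Identity]\label{thm:transport}
For any sequences $P,P'\in\cB_K$ and any $R>0$,
\begin{equation}\label{eq:identity}
\Lim\T_R(P,P')=\sup_g\T_R^*(P_g,P'_g).
\end{equation}
The supremum is over all frames, and may be restricted to extensions of any given frame. Moreover, for every frame $g$,
\begin{equation}\label{eq:w1}
\Lim\W_1(P,P')\ge\W_1^*(P_g,P'_g).
\end{equation}
\end{theorem}

\begin{proof}
\textsl{Lower bounds.} By Lemma \ref{lem:frame}(c), for $x\in\Omega$ and all $x'$,
\[
|g(x)-g(x')|_*\wedge R\le(1+\eta)\,(|x-x'|\wedge R).
\]
Push an optimal coupling of $P$ and $P'$ forward by $g$. Since $\Lim P(\Omega)=1$ and $\T_R^*$ is weakly continuous, we get $\T_R^*(P_g,P'_g)\le(1+\eta)\Lim\T_R(P,P')$. Likewise, if $u$ is 1-Lipschitz for $|\cdot|_*$ and has oscillation at most $R$, then $\int u\,d(P_g-P'_g)\le(1+\eta)\Lim\W_1(P,P')$. As $\eta$, $R$ and $u$ are arbitrary, this proves \eqref{eq:w1} and one half of \eqref{eq:identity}.

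\textsl{Passing the potentials to the limit.} We apply Kantorovich duality (Villani 2009, Theorem 5.10) to the cost $\frac12(|x-x'|\wedge R)^2$. It gives an $R$-Lipschitz function $\phi_0:\R^d\to[0,R^2/2]$ such that
\[
\tfrac12\T_R^2(P,P')\le\int\phi_1\,dP'-\int\phi_0\,dP,\qquad \phi_t(x):=\inf_{x'}\Big\{\phi_0(x')+\frac{|x-x'|^2}{2t}\Big\}.
\]
The Hopf--Lax functions $\phi_t$ take values in $[0,R^2/2]$. They are $R$-Lipschitz in $x$ and Lipschitz in $t$, and $\partial_t\phi_t=-\frac12|\nabla\phi_t|^2$ almost everywhere.

Fix $\epsilon>0$. Two applications of Lemma \ref{lem:frame}(d) give a frame $g$, extending any prescribed one, and continuous functions $u_0,u_1$ with values in $[0,R^2/2]$, such that $\Lim\|\phi_t-u_t(g)\|<\epsilon$ for $t=0,1$.

For bounded continuous $h\ge0$, the number $\Lim\int\phi_t\,h(g)\,dQ$ lies between $0$ and $\frac{R^2}2\int h\,dG$. It therefore equals $\int\bar\phi_th\,dG$ for some measurable $\bar\phi_t:\R^J\to[0,R^2/2]$. By the Cauchy--Schwarz inequality, $\|\bar\phi_t-u_t\|_{L^2(G)}\le\epsilon$. We use \eqref{eq:ui} on $\R^d$ to replace $\phi_t$ by $u_t(g)$, take the limit, and use \eqref{eq:ui} on $\R^J$ to replace $u_t$ by $\bar\phi_t$. This gives
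\begin{equation}\label{eq:potentials}
\tfrac12\Lim\T_R^2(P,P')\le\int\bar\phi_1\,dP'_g-\int\bar\phi_0\,dP_g+4\sqrt\epsilon+\frac{2R^2(K+1)}{\log(1/\epsilon)}.
\end{equation}

\textsl{Feasibility of the limiting potentials.} We differentiate $\phi_t$ along a curve of measures, a technique from Bobkov, Gentil, and Ledoux (2001) and Kuwada (2010). Our curve translates the frame coordinates.

Fix $v\in\R^J$ and a smooth, compactly supported probability density $\zeta$ on $\R^J$. Let $\psi_t$ be the density of $\zeta(y-tv)\,dy$ with respect to $G$. Then
\[
\partial_t\psi_t=-v\cdot\nabla\psi_t+(v\cdot y)\psi_t.
\]
On $\R^d$, define the vector field $V=\sum_jv_j\nabla g_j/m_j$. With constants that depend neither on the suppressed index nor on $t\in[0,1]$,
\[
\operatorname{div}V-x\cdot V=-v\cdot g,\qquad \nabla g_j\cdot V=v_j+O(\cE),\qquad |V|^2=|v|_*^2+O(\cE).
\]
It follows that
\[
\operatorname{div}\big(\psi_t(g)V\big)-x\cdot\psi_t(g)V=-\partial_t\psi_t(g)+O(\cE).
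\]
Gaussian integration by parts now gives, for almost every $t$,
\begin{align*}
\frac{d}{dt}\int\phi_t\,\psi_t(g)\,dQ
&=\int\Big(\nabla\phi_t\cdot V-\tfrac12|\nabla\phi_t|^2\Big)\psi_t(g)\,dQ+O(\|\cE\|)\\
&\le\tfrac12|v|_*^2\int\psi_t(g)\,dQ+O(\|\cE\|).
\end{align*}
Integrate over $t\in[0,1]$ and take $\Lim$. The function $\int_0^1\psi_t\,dt$ is bounded and continuous and has $G$-integral 1. Hence Lemma \ref{lem:frame}(a) and (b) give
\[
\int\big(\bar\phi_1(y+v)-\bar\phi_0(y)\big)\zeta(y)\,dy\le\tfrac12|v|_*^2.
\]

Let $y$ and $y'$ be Lebesgue points of $\bar\phi_0$ and $\bar\phi_1$, respectively. Take $v=y'-y$ and let $\zeta$ shrink to $y$. Since both functions take values in $[0,R^2/2]$, we obtain
\[
\bar\phi_1(y')-\bar\phi_0(y)\le\tfrac12(|y'-y|_*\wedge R)^2.
\]
Both $P_g$ and $P'_g$ are absolutely continuous, so this holds almost surely under any coupling of them. The difference of integrals in \eqref{eq:potentials} is therefore at most $\frac12\T_R^*(P_g,P'_g)^2$. Take the supremum over $g$ and let $\epsilon\to0$.
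\end{proof}

The truncation can be removed by the following lemma, which is proved in Appendix B.

\begin{lemma}\label{lem:truncation}
In every dimension, $\W_s^s(P,P')\le\T_R^s(P,P')+8(K+1)R^{s-2}$ for $P,P'\in\cB_K$.
\end{lemma}

From now on, fix an integer $k\ge1$ and put
\[
\rho_k=\sqrt{\frac{2K}{k+1}}.
\]
A frame is \emph{low} if all its orders are at most $k$. We split any frame as $g=(y,z)$, where $y$ is low and all orders in $z$ exceed $k$. Either part may be empty.

\begin{lemma}\label{lem:low}
Let $P\in\cB_K$.
\begin{enumerate}
\item[(a)] For every frame $g=(y,z)$, we have $\W_2^*(P_g,P_y\otimes G)\le\rho_k$.
\item[(b)] If $P\in\cP$, then $\sup_{y\text{ low}}\W_2^*(P_y,G)\ge a_k$, with $a_k$ as in \eqref{eq:ak}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(Y,Z)\sim P_g$. Given $Y$, couple $Z$ optimally with $Z'\sim G$ for the squared Euclidean cost. Then $Z'$ is independent of $Y$. By \eqref{eq:talagrand} and the chain rule,
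\[
\E|Z-Z'|_*^2\le\frac{\E|Z-Z'|^2}{k+1}\le\frac{2\,(K-\KL(P_y\|G))}{k+1}.
\]
This proves (a).

Next, couple $Y$ optimally with $Y'\sim G$ for the cost $|\cdot|_*^2$, conditionally independently of $(Z,Z')$ given $Y$. Then $(Y',Z')\sim G$. Put $A=\W_2^*(P_y,G)$. Since $A^2\le2\KL(P_y\|G)$,
\[
\W_2^*(P_g,G)^2\le A^2+\frac{2K-A^2}{k+1}=\frac{kA^2+2K}{k+1}.
\]
On the other hand, Lemma \ref{lem:truncation} and Theorem \ref{thm:transport} give $w\le\sup_g\W_2^*(P_g,G)$ on letting $R\to\infty$. Hence $\sup_yA^2\ge((k+1)w^2-2K)/k$, which is (b).
\end{proof}

\section{Asymptotically Minimax Robust QCD in High Dimension}

\begin{theorem}[Minimax Delay]\label{thm:delay}
Let $d\to\infty$ and $\gamma\to\infty$. Put $I_k=\frac12\big((a_k-r)^+\big)^2$, with the convention $1/0=\infty$.
\begin{enumerate}
\item[(i)] If $n\gg d^k$, then $\limsup\mathsf D^*/\log\gamma\le1/I_k$. This bound is attained by the CuSum test of Section 4.1, which does not depend on $K$, $w$, $s$ or $\delta$.
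\item[(ii)] If $n+\log\gamma\ll d^{k+1}$, then $\liminf\mathsf D^*/\log\gamma\ge1/I_k$.
\end{enumerate}
When both conditions hold, $\mathsf D^*/\log\gamma\to1/I_k$.
\end{theorem}

\subsection{The Optimal Test: DR-CuSum with Polynomial Features}

For an integer $L\ge1$, let $\cS_L$ be the class of functions
\[
f(x)=u\big([g_1(x)]_L,\dots,[g_L(x)]_L\big).
\]
Here $[\cdot]_L$ denotes clipping to $[-L,L]$, each $g_j$ is a polynomial of degree at most $k$ with $\|g_j\|\le1$, and $u:[-L,L]^L\to[-L,L]$ is $L$-Lipschitz. These classes increase with $L$. If $y$ is a low frame, and $u$ is Lipschitz and constant outside a compact set, then $u(y)\in\cS_L$ for all large $L$.

Define
\[
f^\lambda(x)=\inf_{x'}\{f(x')+\lambda|x-x'|^2\},\qquad
\Psi(f,\lambda;P)=\int f^\lambda\,dP-\lambda r^2-\log\int e^f\,dQ.
\]
Choose $(\hat f,\hat\lambda)\in\cS_L\times[1/L,L]$ to maximize $\Psi(f,\lambda;\widehat P_n)$ to within $1/L$. Searching a countable dense subset makes this choice measurable. The test is $\tau_Z$ with score
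\begin{equation}\label{eq:score}
Z=\hat f-\log\int e^{\hat f}\,dQ.
\end{equation}

\begin{remark}[Relation to the DR-CuSum Test]
Suppose that $f$ and $\lambda$ are unrestricted. The smallest $f$ with $f^\lambda(\omega_i)\ge u_i$ for all $i$ is $\max_i\{u_i-\lambda|x-\omega_i|^2\}$. Maximizing $\Psi$ is then the dual program of order 2 in Xie, Liang, and Veeravalli (2023, Theorem 3.1). In our version, the radius accounts only for mismatch, and the restriction on $f$ controls sampling error. The same use of a restricted function class appears in Arora et al.\ (2017) for generative models.
\end{remark}

Put $f^\infty=f$, and let
\[
\Xi_L=\sup\Big\{\Big|\int f^\lambda\,d(\widehat P_n-P)\Big|:\ f\in\cS_L,\ \lambda\in[1/L,L]\cup\{\infty\}\Big\}.
\]
The next lemma is proved in Appendix B.

\begin{lemma}\label{lem:uniform}
Let $n\gg d^k$. If $L\to\infty$ slowly enough, at a rate depending only on $k$, $n$ and $d$, then $\sup_{P\in\cB_K}\E\,\Xi_L\to0$ for every $K$.
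\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:delay}(i)]
We may assume $a_k>r$. Let $L\to\infty$ as in Lemma \ref{lem:uniform}, with $L\ll\log\gamma$. We first show that
\begin{equation}\label{eq:population}
\liminf\ \inf_{P\in\cP}\ \sup_{f\in\cS_L,\ \lambda\in[1/L,L]}\Psi(f,\lambda;P)\ge I_k.
\end{equation}
Take any sequence $P\in\cP$ and any free ultrafilter. Fix $a\in(r,a_k)$ and $t,\eta>0$. By Lemma \ref{lem:low}(b), some low frame $y$ has $\W_2^*(P_y,G)>a$.

For a function $\phi$ on $\R^J$, write $\phi_t(v)=\inf_{v'}\{\phi(v')+|v-v'|_*^2/(2t)\}$. By Kantorovich duality, some bounded continuous $\phi$ satisfies
\begin{equation}\label{eq:dual}
\int\phi_{1+t}\,dP_y-\int\phi\,dG>\frac{a^2}{2(1+t)}.
\end{equation}
We may take $\phi$ compactly supported. Indeed, subtract a constant so that $\phi\le0$, and multiply by a cutoff function. This can only increase $\phi_{1+t}$, and it changes $\int\phi\,dG$ arbitrarily little.

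Now $u=\phi_1$ is Lipschitz and compactly supported, so $f=u(y)$ belongs to $\cS_L$ for large $L$. Since $|\cdot|_*\le|\cdot|$, the dual form of \eqref{eq:talagrand} (Bobkov and G\"otze 1999) gives
\[
\log\int e^u\,dG\le\int\phi\,dG.
\]
Take $\lambda=(1+\eta)^2/(2t)$. As $u$ is bounded, the infimum defining $f^\lambda(x)$ may be restricted to a ball of fixed radius around $x$. By Lemma \ref{lem:frame}(c), we then have $f^\lambda\ge u_t(y)=\phi_{1+t}(y)$ on a set $\Omega$ with $\Lim P(\Omega)=1$. Together with \eqref{eq:dual}, this gives
\[
\Lim\Psi(f,\lambda;P)\ge\frac{a^2}{2(1+t)}-\frac{(1+\eta)^2r^2}{2t}.
\]
Let $\eta\to0$, and take $t=r/(a-r)$, or let $t\to0$ if $r=0$. The right side becomes $(a-r)^2/2$. Letting $a\uparrow a_k$ proves \eqref{eq:population}.

Now let $\W_2(P',P)\le r$. Integrating $f(x')\ge f^\lambda(x)-\lambda|x-x'|^2$ against an optimal coupling shows that the score \eqref{eq:score} satisfies
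\begin{equation}\label{eq:drift}
\int Z\,dP'\ \ge\ \Psi(\hat f,\hat\lambda;P)\ \ge\ \sup_{f,\lambda}\Psi(f,\lambda;P)-2\Xi_L-\frac1L.
\end{equation}
By \eqref{eq:population} and Lemma \ref{lem:uniform}, the right side is at least $I_k-o(1)$ with probability tending to 1, uniformly over $P\in\cP$. Since $|Z|\le2L\ll\log\gamma$, the result follows from \eqref{eq:wald}.
\end{proof}

\subsection{A Least Favorable Family}

For the converse, we split the change into a mean shift and a shift of a random polynomial that has too many coefficients to be learned.

Fix $m\ge1$ and let $N=\binom{d-1}{m}$. Let $\sigma$ be the uniform distribution on the unit sphere of $\R^N$. For $\theta$ on this sphere, put
\[
g_\theta(x)=\sum_{\alpha\subset\{2,\dots,d\},\ |\alpha|=m}\theta_\alpha\prod_{i\in\alpha}x_i\ \in H_m.
\]
Let $u:\R\to\R$ be bounded and Lipschitz, such that $\mu=e^uG$ is a probability measure. Let $b$ be the mean of $\mu$. By clipping a linear function and normalizing, we can make $(b,\KL(\mu\|G))$ arbitrarily close to $(\beta,\beta^2/2)$, for any $\beta>0$. For $a\ge0$, define
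\[
h_\theta=\frac{e^{u(g_\theta)}}{\int e^{u(g_\theta)}\,dQ},\qquad dP_{a,\theta}=e^{ax_1-a^2/2}\,h_\theta\,dQ.
\]
The function $h_\theta$ does not depend on $x_1$. Since $\|g_\theta-g_{\theta'}\|=|\theta-\theta'|$, there is a constant $C\ge1$, depending only on $u$, such that
\begin{equation}\label{eq:h}
1/C\le h_\theta\le C,\qquad \|h_\theta-h_{\theta'}\|\le C|\theta-\theta'|.
\end{equation}

Concentration on the sphere (Ledoux 2001) states that $\int e^{tF}d\sigma\le e^{t^2/(2(N-1))}$ for 1-Lipschitz $F$ of mean zero. By Jensen's inequality, every 1-Lipschitz $F$ and every probability measure $\pi\le e^M\sigma$ therefore satisfy
\begin{equation}\label{eq:sphere}
\Big|\int F\,d\pi-\int F\,d\sigma\Big|\le\sqrt{\frac{2M}{N-1}}.
\end{equation}
Also, each tail of $F$ at distance $t$ from its mean has $\sigma$-measure at most $e^{-(N-1)t^2/2}$.

\begin{lemma}\label{lem:family}
Let $d\to\infty$, with $m$, $a$ and $u$ fixed.
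\begin{enumerate}
\item[(a)] There are sets $\Theta$ with $\sigma(\Theta)\to1$ such that, uniformly over $\theta\in\Theta$,
\begin{gather*}
\KL(P_{a,\theta}\|Q)\to\tfrac12a^2+\KL(\mu\|G),\\
\W_1(P_{a,\theta},Q)\ge\sqrt{a^2+b^2/m}-o(1),\qquad
\W_1(P_{0,\theta},P_{0,-\theta})\ge2|b|/\sqrt m-o(1).
\end{gather*}
\item[(b)] If $M\ll d^m$, then $\|\int h_\theta\,d\pi(\theta)-1\|\to0$ uniformly over probability measures $\pi\le e^M\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Theta$ be the set of $\theta$ such that $|\int g_\theta ff'\,dQ|\le d^{-1/3}$ for all unit vectors $f\in H_j$, $f'\in H_{m-j}$ and all $1\le j<m$. For fixed $f$ and $f'$, this integral is a linear function of $\theta$ with norm at most $C_m$. The norm of a bilinear form is at most twice its maximum over $\frac14$-nets of the two unit spheres. Here these nets have $e^{O(d^{m-1})}$ points, so
\[
\sigma(\Theta^c)\le\exp\big(O(d^{m-1})-c\,d^{m-2/3}\big)\to0.
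\]
For any sequence $\theta\in\Theta$, the pair $(x_1,g_\theta)$ is a frame with orders $(1,m)$. Its limiting law under $P_{a,\theta}$ is $\mathcal N(a,1)\otimes\mu$. Under $P_{0,-\theta}$, its limiting law has mean $(0,-b)$. Lemma \ref{lem:frame}(b) gives the limit of the divergence. The two distance bounds follow from \eqref{eq:w1}, because $\W_1^*$ is at least the $|\cdot|_*$-distance between the means.

(b) Let $\theta,\theta'\in\Theta$ with $|\theta\cdot\theta'|\le N^{-1/3}$. Then $(g_\theta,g_{\theta'})$ is a frame, so $\int h_\theta h_{\theta'}\,dQ\to1$, uniformly over such pairs. These pairs have $\sigma\otimes\sigma$-measure tending to 1. Hence
\[
\Big\|\int h_\theta\,d\sigma-1\Big\|^2=\iint\Big(\int h_\theta h_{\theta'}\,dQ\Big)d\sigma(\theta)\,d\sigma(\theta')-1\to0.
\]
Now apply \eqref{eq:sphere} to $F(\theta)=C^{-1}\int h_\theta f\,dQ$, and take the supremum over $\|f\|\le1$. This gives $\|\int h_\theta\,d\pi-\int h_\theta\,d\sigma\|\le C\sqrt{2M/(N-1)}\to0$.
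\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}(ii)]
\textsl{Choice of the family.} Take $m=k+1$. Suppose first that $w^2<2K$, and fix $a\in(a_k,w)$. Then $a^2+(2K-a^2)/m>w^2$. So we can choose $u$ with
\[
\tfrac12a^2+\KL(\mu\|G)<K,\qquad a^2+b^2/m>w^2.
\]
By Lemma \ref{lem:family}(a), $P_{a,\theta}\in\cP$ for all $\theta\in\Theta$ once $d$ is large. If $w^2=2K$, the same holds with $a=w=a_k$ and $u=0$.

Put $a'=(a-r)^+$ and $I=a'^2/2$. Translation in the first coordinate shows that $\W_2(P_{a',\theta},P_{a,\theta})\le r$. Since $a$ can be arbitrarily close to $a_k$, it suffices to prove $\liminf\mathsf D^*/\log\gamma\ge1/I$.

\textsl{Removing the training data.} Suppose instead that, along a subsequence, a trained test achieves $D=\kappa\log\gamma$, where $\kappa>0$ and $\kappa I<1$. Let
\[
A_\omega=\{\theta:\WADD^{P_{a',\theta}}(\tau_\omega)\le D\}.
\]
If $\theta\sim\sigma$ and $\omega\sim P_{a,\theta}^{\otimes n}$, then $\theta\in A_\omega$ with probability at least $(1-\delta)\sigma(\Theta)$. By \eqref{eq:h}, $P_{a,\theta}^{\otimes n}$ is at most $C^n$ times a probability measure that does not depend on $\theta$. So, for large $d$, some $\omega$ has $\sigma(A_\omega)\ge\frac12(1-\delta)C^{-n}$. Fix this $\omega$, and put $\tau=\tau_\omega$ and $\pi=\sigma(\,\cdot\mid A_\omega)$.

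\textsl{The information in a block.} Choose $\epsilon>0$ with $(1+\epsilon)\kappa(I+\epsilon)<1$, and let $\ell=\lceil(1+\epsilon)D\rceil$. The likelihood ratio of the mixture $\int P_{a',\theta}^{\otimes\ell}\,d\pi$ to $Q^{\otimes\ell}$ is
\[
\Lambda=\prod_{t=1}^{\ell}e^{a'X_{t,1}-a'^2/2}\,\bar h_t(X_t),\qquad \bar h_t=\int h_\theta\,d\pi_t,
\]
where $\pi_t$ is the posterior given the first $t-1$ observations. By \eqref{eq:h}, for every history,
\[
\pi_t\le C^{2\ell}\pi\le e^M\sigma,\qquad M=O(n+\ell)\ll d^m.
\]
Thus $\|\bar h_t-1\|\to0$ uniformly, by Lemma \ref{lem:family}(b). Under the mixture, the conditional mean of $|\log\bar h_t(X_t)|$ is $\int|\log\bar h_t|\,\bar h_t\,dQ\le C^2\|\bar h_t-1\|$. With the law of large numbers for the first coordinates, this shows that $\ell^{-1}\log\Lambda\to I$ in probability.

\textsl{Change of measure.} We finish with the argument of Lai (1998). There is a $j\ge0$ such that $\mathbb P_\infty(\tau>j\ell)>0$ and
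\[
\mathbb P_\infty\big(\tau\le(j+1)\ell\mid\tau>j\ell\big)\le2\ell/\gamma,
\]
since otherwise $\E_\infty[\tau]\le\gamma/2$. Let the change occur at time $j\ell+1$, with $\theta\sim\pi$ independent of the past, and condition on $\{\tau>j\ell\}$. By Markov's inequality and the definition of $A_\omega$, the event $\{\tau\le(j+1)\ell\}$ has conditional probability at least $1-D/\ell\ge\epsilon/(1+\epsilon)$. Split this event according to whether the likelihood ratio of the block exceeds $e^{\ell(I+\epsilon)}$. We get
\[
\frac{\epsilon}{1+\epsilon}\le o(1)+e^{\ell(I+\epsilon)}\,\frac{2\ell}{\gamma}\to0,
\]
which is a contradiction.
\end{proof}

\begin{remark}[The Assumptions]\label{rem:assumptions}
For $w>r$, Theorem \ref{thm:delay} shows that logarithmic delay is possible exactly when $k>(2K-w^2)/(w^2-r^2)$. In particular, without a divergence bound, no polynomial sample size gives logarithmic delay when $\log\gamma$ is at most polynomial in $d$.

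The condition $s<2$ is also needed. The distribution $(1-\alpha)Q+\alpha\mathcal N(\sqrt{2K/\alpha}\,e_1,\mathrm{Id})$ lies in $\cB_K$. As $\alpha\to0$, it converges to $Q$ in total variation, while its $\W_2$-distance from $Q$ tends to $\sqrt{2K}$.
\end{remark}

\section{Choice of Center and the Resulting Radius}

\begin{theorem}[Minimax Radius]\label{thm:radius}
Let $d\to\infty$.
\begin{enumerate}
\item[(i)] If $n\gg d^k$, then $\limsup\mathsf R^*\le\rho_k$. If $n\ll d^{k+1}$, then $\liminf\mathsf R^*\ge\rho_k$. When both conditions hold,
\[
\mathsf R^*\to\sqrt{\frac{2K}{k+1}}.
\]
\item[(ii)] If $\sqrt{2K/(k+1)}<\rho<\sqrt{2K/k}$, then the least number of $\W_s$-balls of radius $\rho$ that cover $\cB_K$ is $\exp(\Theta(d^k))$.
\end{enumerate}
\end{theorem}

The upper bounds rest on a deterministic statement. Write $Q_f$ for the probability measure proportional to $e^fQ$, and put $\mathsf d_L(P,P')=\sup_{f\in\cS_L}|\int f\,d(P-P')|$.

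\begin{lemma}\label{lem:center}
For every $\epsilon>0$ there is an $L=L(\epsilon,K,k,s)$ with the following property. For every $d$ and every $P\in\cB_K$, some $f\in\cS_L$ satisfies
\[
\W_s(P',Q_f)\le\rho_k+\epsilon\quad\text{for all }P'\in\cB_K\text{ with }\mathsf d_L(P,P')\le1/L.
\]
\end{lemma}

\begin{proof}
Choose $R$ large and then $\eta$ small, so that
\begin{equation}\label{eq:choice}
\big(\rho_k+R\sqrt{2\eta}\big)^s+8(K+2)R^{s-2}<(\rho_k+\epsilon)^s.
\end{equation}
Suppose that the property fails for every $L$. This gives a sequence of counterexamples $P$, indexed by $L$, to which we apply Section 3.

Choose a low frame $y_0$ for which $\KL(P_{y_0}\|G)$ is within $\eta^2$ of its supremum over low frames. By the chain rule and Pinsker's inequality, every low extension $y$ of $y_0$ satisfies
\begin{equation}\label{eq:pinsker}
\TV(P_y,P_{y_0}\otimes G)\le\eta.
\end{equation}
Next, truncate the density of $P_{y_0}$ from above and below, smooth it, and normalize. This gives a probability measure $\mu=e^uG$, with $u$ Lipschitz and constant outside a compact set, such that $\TV(\mu,P_{y_0})\le\eta$ and $\KL(\mu\|G)<K+1$.

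Put $f=u(y_0)$. Then $f\in\cS_L$ for large $L$, and $\Lim\KL(Q_f\|Q)<K+1$. Since $P$ is a counterexample, there is a sequence $P'\in\cB_K$ with $\mathsf d_L(P,P')\le1/L$ and $\W_s(P',Q_f)>\rho_k+\epsilon$. Testing against compactly supported Lipschitz functions shows that $P'_y=P_y$ for every low frame $y$.

Let $g=(y,z)$ be any extension of $y_0$. Then $(Q_f)_g=\mu\otimes G$. By \eqref{eq:pinsker}, this measure is within $2\eta$ of $P_y\otimes G=P'_y\otimes G$ in total variation. Lemma \ref{lem:low}(a), applied to $P'$, now gives
\[
\T_R^*\big(P'_g,(Q_f)_g\big)\le\rho_k+R\sqrt{2\eta}.
\]
By Theorem \ref{thm:transport}, the same bound holds for $\Lim\T_R(P',Q_f)$. Lemma \ref{lem:truncation} and \eqref{eq:choice} then give $\Lim\W_s(P',Q_f)<\rho_k+\epsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
\textsl{Upper bounds.} Fix $\epsilon>0$, and take $L$ from Lemma \ref{lem:center}. Enumerate a countable subset of $\cB_K$ that is dense in total variation. Let $P^\circ$ be its first element with $\mathsf d_L(P^\circ,\widehat P_n)<1/(2L)$. The estimator is the center $Q_f$ that the lemma assigns to $P^\circ$, or $Q$ if there is no such element.

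Let $n\gg d^k$. Since the classes $\cS_L$ increase, Lemma \ref{lem:uniform} shows that $\mathsf d_L(P,\widehat P_n)<1/(2L)$ with probability tending to 1, uniformly over $\cB_K$. On this event, $P^\circ$ exists and $\mathsf d_L(P^\circ,P)\le1/L$. Hence $\W_s(P,Q_f)\le\rho_k+\epsilon$. This is the upper bound in (i).

For (ii), Lemma \ref{lem:center} shows that the balls of radius $\rho_k+\epsilon$ around $\{Q_f:f\in\cS_L\}$ cover $\cB_K$. For fixed $\eta$, the class $\cS_L$ has an $\eta$-net in $L^2(Q)$ with $e^{O(d^k)}$ points. Indeed, $u$ ranges over a compact set that does not depend on $d$, and each $g_j$ ranges over a unit ball of dimension $O(d^k)$. If $\|f-f'\|\le\eta$, then $\TV(Q_f,Q_{f'})\le C_L\eta$, and both measures lie in $\cB_{2L}$. By Lemma \ref{lem:truncation}, $\W_s(Q_f,Q_{f'})\le\epsilon$ when $\eta$ is small enough. It remains to take $2\epsilon<\rho-\rho_k$.

\textsl{Lower bounds.} Let $m\ge1$ and $\rho<\sqrt{2K/m}$. In Section 4.2, choose $u$ with $\KL(\mu\|G)<K$ and $b/\sqrt m>\rho$. Then $P_{0,\theta}\in\cB_K$ for $\theta\in\Theta$ and large $d$.

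Let $\widetilde P$ be any distribution with a finite first moment, and put $F(\theta)=\W_1(P_{0,\theta},\widetilde P)$. A 1-Lipschitz function has variance at most 1 under $Q$, so $\W_1(P_{0,\theta},P_{0,\theta'})\le\|h_\theta-h_{\theta'}\|$. Thus $F$ is $C$-Lipschitz. By the symmetry of $\sigma$ and Lemma \ref{lem:family}(a),
\[
\int F\,d\sigma\ge\frac12\int\W_1(P_{0,\theta},P_{0,-\theta})\,d\sigma\ge\frac b{\sqrt m}-o(1).
\]
Concentration on the sphere now gives a constant $c>0$ such that, for large $d$ and all $\widetilde P$,
\begin{equation}\label{eq:smallball}
\sigma\{\theta:\W_s(P_{0,\theta},\widetilde P)\le\rho\}\le e^{-cd^m}.
\end{equation}
With $m=k$, this shows that at least $\sigma(\Theta)e^{cd^k}$ balls are needed in (ii).

Finally, take $m=k+1$ and $n\ll d^{k+1}$. Since $P_{0,\theta}^{\otimes n}\le C^nQ^{\otimes n}$, Fubini's theorem and \eqref{eq:smallball} give, for every estimator,
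\[
\int P_{0,\theta}^{\otimes n}\big\{\W_s(P_{0,\theta},\widetilde P_\omega)\le\rho\big\}\,d\sigma(\theta)\le C^ne^{-cd^{k+1}}\to0.
\]
So the coverage probability is below $1-\delta$ for some $\theta\in\Theta$. This is the lower bound in (i).
\end{proof}

\begin{remark}[The Empirical Center]\label{rem:empirical}
A Euclidean ball of radius $t$ has $Q$-measure at most $(et^2/d)^{d/2}$. For $t=\sqrt d\,n^{-1/d}/e$, any $n$ such balls therefore have total $Q$-measure at most $e^{-d/2}$. By \eqref{eq:entropy}, for every $P\in\cB_K$ and every sample,
\[
\W_s(P,\widehat P_n)\ge\Big(1-\frac{2(K+1)}d\Big)\frac{\sqrt d\,n^{-1/d}}{e}.
\]
For polynomial $n$, a ball around $\widehat P_n$ thus needs a radius of order at least $\sqrt d$. A bounded radius requires $\log n\ge(\frac12-o(1))\,d\log d$.
\end{remark}

\begin{example}
For $K=w=1$ and $r=0$, with $1\ll\log\gamma\le n$, the two theorems give the following limits.
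\begin{center}
\begin{tabular}{lcccc}
\hline
 & $d\ll n\ll d^2$ & $d^2\ll n\ll d^3$ & $d^3\ll n\ll d^4$ & $d^4\ll n\ll d^5$\\
\hline
$\mathsf D^*/\log\gamma$ & $\infty$ & $4$ & $3$ & $8/3$\\
$\mathsf R^*$ & $1$ & $\sqrt{2/3}$ & $\sqrt{1/2}$ & $\sqrt{2/5}$\\
\hline
\end{tabular}
\end{center}
As $k\to\infty$, the first row tends to 2, the value given by \eqref{eq:xlv} at $\rho=0$. In every column $2\mathsf R^*>w$, so \eqref{eq:xlv} gives no guarantee over $\cP$ even with the best possible center. The optimal delay therefore does not follow from the optimal radius and the triangle inequality.
\end{example}

\section{Extensions: No Training Data and Log-Concave Pre-Change Distributions}

\begin{corollary}[No Training Data]
If $d\to\infty$ and $d^k\ll\log\gamma\ll d^{k+1}$, then
\[
\frac1{\log\gamma}\,\inf_{\tau\in\mathcal C(\gamma)}\ \sup_{P\in\cP}\WADD^P(\tau)\to\frac2{a_k^2}.
\]
\end{corollary}

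\begin{proof}
The lower bound is Theorem \ref{thm:delay}(ii) with $n=r=0$. For the upper bound, let $a_k>0$. Divide the stream into blocks of length $\ell$, where $d^k\ll\ell\ll\log\gamma$. Let $L\to\infty$ as in Lemma \ref{lem:uniform} with $n=\ell$, and with $L\ell\ll\log\gamma$. Run the CuSum recursion with score 0 in the first block. In each later block, use the score \eqref{eq:score}, with $r=0$, trained on the preceding block.

Under $\mathbb P_\infty$, each increment $Z_t$ satisfies $\E_\infty[e^{Z_t}\mid X_1,\dots,X_{t-1}]=1$. Define the Shiryaev--Roberts statistic by $M_0=0$ and $M_t=(1+M_{t-1})e^{Z_t}$. Then $M_t\ge e^{S_t}$ for $t\ge1$, and $M_t-t$ is a martingale. Optional stopping shows that the test is in $\mathcal C(\gamma)$.

Number the blocks so that block 0 is the first one lying entirely after the change. Let $U_j$ be the total score of block $j\ge1$. It depends only on blocks $j-1$ and $j$, and $|U_j|\le2L\ell$. By \eqref{eq:population}, \eqref{eq:drift} and Lemma \ref{lem:uniform}, $\E U_j=\E U_1\ge\ell(a_k^2/2-o(1))$, uniformly over $\cP$.

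Let $T$ be the first $j$ with $U_1+\dots+U_j\ge\log\gamma$. The event $\{j\le T+1\}$ depends only on blocks up to $j-2$, so it is independent of $U_j$. Hence, for every integer $q$,
\[
\E[U_1]\,\E[(T+1)\wedge q]=\E\sum_{j\le(T+1)\wedge q}U_j\le\log\gamma+4L\ell.
\]
The delay is at most $\ell(T+2)$, whatever the pre-change history. Letting $q\to\infty$ gives the result.
\end{proof}

\begin{corollary}[Log-Concave Pre-Change Distributions]
In all definitions, replace $Q$ by any distribution with density $e^{-V}$ such that $V(x)-|x|^2/(2c)$ is convex, where $c>0$ is fixed. Let $0<w^2\le2cK$ and $r=0$. If $d,\gamma\to\infty$ and $n\gg d^k$, then
\[
\limsup\mathsf R^*\le\sqrt{\frac{2cK}{k+1}},\qquad
\limsup\frac{\mathsf D^*}{\log\gamma}\le\frac{2c}{\big(w^2-(2cK-w^2)/k\big)^+}.
\]
\end{corollary}

\begin{proof}
By Caffarelli (2000), the optimal transport map from the standard Gaussian to $e^{-V}dx$ is $\sqrt c$-Lipschitz. It is invertible outside null sets, because both measures are absolutely continuous. Apply its inverse to all the data. This preserves divergences, and it maps a training distribution at distance at least $w$ to one at distance at least $w/\sqrt c$. Theorem \ref{thm:delay}(i) gives the delay bound. For the radius, push the estimator of Theorem \ref{thm:radius} forward by the same map.
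\end{proof}

By scaling, $\mathcal N(0,c\,\mathrm{Id})$ attains both bounds when $n+\log\gamma\ll d^{k+1}$. It is thus a least favorable pre-change distribution in this class.

\section{Conclusion}

We determined the minimax delay and the minimax Wasserstein radius for data-driven robust QCD with a Gaussian pre-change distribution, when the sample size lies between consecutive powers of the dimension. With $d^k\ll n\ll d^{k+1}$ samples, the part of a change carried by polynomial coordinates of degree at most $k$ can be learned. The remaining part obeys Talagrand's inequality with its constant divided by $k+1$, and in the worst case it cannot be learned.

The results have three limitations. The compactness argument gives no rate of convergence in $d$. The critical sample sizes $n\asymp d^k$ are not resolved. Finally, although the test updates recursively, its training problem is non-convex, and we do not know whether the same delay can be attained in polynomial time.

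\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arora, S., R. Ge, Y. Liang, T. Ma, and Y. Zhang. 2017. ``Generalization and equilibrium in generative adversarial nets (GANs).'' \emph{International Conference on Machine Learning}.
\item Bhattacharyya, S., and A. Ramdas. 2026. ``Optimal distribution-free sequential change detection with conformal martingales.'' arXiv:2609.27179.
\item Bobkov, S. G., I. Gentil, and M. Ledoux. 2001. ``Hypercontractivity of Hamilton--Jacobi equations.'' \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 80: 669--696.
\item Bobkov, S. G., and F. G\"otze. 1999. ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities.'' \emph{Journal of Functional Analysis} 163: 1--28.
\item Caffarelli, L. A. 2000. ``Monotonicity properties of optimal transportation and the FKG and related inequalities.'' \emph{Communications in Mathematical Physics} 214: 547--563.
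\item De, A., and R. A. Servedio. 2014. ``Efficient deterministic approximate counting for low-degree polynomial threshold functions.'' \emph{ACM Symposium on Theory of Computing}. arXiv:1311.7178.
\item Dudley, R. M. 1969. ``The speed of mean Glivenko--Cantelli convergence.'' \emph{Annals of Mathematical Statistics} 40: 40--50.
\item Heinrich, S. 1980. ``Ultraproducts in Banach space theory.'' \emph{Journal f\"ur die reine und angewandte Mathematik} 313: 72--104.
\item Herry, R., D. Malicet, and G. Poly. 2024. ``Limit distributions for polynomials with independent and identically distributed entries.'' arXiv:2412.06749.
\item Hsu, D., C. Sanford, R. A. Servedio, and E. V. Vlatakis-Gkaragkounis. 2021. ``On the approximation power of two-layer networks of random ReLUs.'' \emph{Conference on Learning Theory}.
\item Jones, C. 2026. ``Regularity lemma for Gaussian polynomials.'' arXiv:2610.16180.
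\item Kane, D. M. 2012. ``A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions.'' arXiv:1204.0543.
\item Kuwada, K. 2010. ``Duality on gradient estimates and Wasserstein controls.'' \emph{Journal of Functional Analysis} 258: 3758--3774.
\item Lai, T. L. 1998. ``Information bounds and quick detection of parameter changes in stochastic systems.'' \emph{IEEE Transactions on Information Theory} 44: 2917--2929.
\item Ledoux, M. 2001. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Liang, Y., and V. V. Veeravalli. 2023. ``Quickest change detection with post-change density estimation.'' arXiv:2311.15128.
\item Lorden, G. 1971. ``Procedures for reacting to a change in distribution.'' \emph{Annals of Mathematical Statistics} 42: 1897--1908.
\item Mikulincer, D. 2021. ``Stability of Talagrand's Gaussian transport-entropy inequality via the F\"ollmer process.'' \emph{Israel Journal of Mathematics} 242. arXiv:1906.05904.
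\item Molloy, T. L., and J. J. Ford. 2017. ``Misspecified and asymptotically minimax robust quickest change detection.'' \emph{IEEE Transactions on Signal Processing} 65: 5730--5742.
\item Moustakides, G. V. 1986. ``Optimal stopping times for detecting changes in distributions.'' \emph{Annals of Statistics} 14: 1379--1387.
\item Niles-Weed, J., and Q. Berthet. 2022. ``Minimax estimation of smooth densities in Wasserstein distance.'' \emph{Annals of Statistics} 50. arXiv:1902.01778.
\item Niles-Weed, J., and P. Rigollet. 2022. ``Estimation of Wasserstein distances in the spiked transport model.'' \emph{Bernoulli} 28.
\item Nourdin, I., and G. Peccati. 2012. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Nualart, D., and S. Ortiz-Latorre. 2008. ``Central limit theorems for multiple stochastic integrals and Malliavin calculus.'' \emph{Stochastic Processes and their Applications} 118: 614--628.
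\item Page, E. S. 1954. ``Continuous inspection schemes.'' \emph{Biometrika} 41: 100--115.
\item Ram, A., and A. Ramdas. 2026. ``Asymptotically optimal sequential change detection for bounded means.'' arXiv:2602.05272.
\item Singh, S., and B. P\'oczos. 2018. ``Minimax distribution estimation in Wasserstein distance.'' arXiv:1802.08855.
\item Talagrand, M. 1996. ``Transportation cost for Gaussian and other product measures.'' \emph{Geometric and Functional Analysis} 6: 587--600.
\item Unnikrishnan, J., V. V. Veeravalli, and S. P. Meyn. 2011. ``Minimax robust quickest change detection.'' \emph{IEEE Transactions on Information Theory} 57: 1604--1614.
\item Villani, C. 2009. \emph{Optimal Transport: Old and New}. Springer.
\item Xie, L., Y. Liang, and V. V. Veeravalli. 2023. ``Distributionally robust quickest change detection using Wasserstein uncertainty sets.'' arXiv:2309.16171.
\end{list}}

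\section*{Appendix A: Proof of Lemma \ref{lem:frame}}

(a) Every element of $H_m$ is a multiple integral $\mathsf I_m(A)$ of a symmetric $m$-tensor $A$, and $\|\mathsf I_m(A)\|^2=m!\,|A|^2$. The product formula (Nourdin and Peccati 2012) gives
\[
\int\mathsf I_m(A)\,\mathsf I_j(U)\,\mathsf I_{m-j}(V)\,dQ=m!\,\langle A,U\otimes V\rangle.
\]
Let $|A|_{(j)}$ be the operator norm of $A$ viewed as a $d^j\times d^{m-j}$ matrix. Since $A$ is symmetric, this norm is attained at symmetric $U$ and $V$. So if $\mathsf I_m(A)$ is primitive, then $\Lim|A|_{(j)}=0$ for $1\le j<m$.

For $l\le m$, the product formula also gives
\[
\nabla\mathsf I_m(A)\cdot\nabla\mathsf I_l(B)=\sum_{j=1}^lc_{m,l,j}\,\mathsf I_{m+l-2j}(A\,\widetilde\otimes_jB).
\]
Here $A\,\widetilde\otimes_jB$ is the symmetrized contraction over $j$ indices, and the constants do not depend on $d$. For $j<m$, the contraction has norm at most $|A|_{(j)}|B|$, which vanishes in the limit. The term $j=m$ occurs only if $l=m$, and it is then the constant $m\int\mathsf I_m(A)\mathsf I_m(B)\,dQ$. Applying this to each pair of frame elements proves (a).

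(b) Consider vectors whose components lie in fixed chaoses $H_{m_j}$ and whose covariance tends to the identity. Nualart and Ortiz-Latorre (2008) proved that they converge in law to $G$ if $|\nabla g_j|^2\to m_j$ in $L^2$ for each $j$. Apply this along a subsequence that realizes the limits in (a), the limiting covariances, and $\Lim\int u(g)\,dQ$.

(c) Apply \eqref{eq:jet} and Markov's inequality to the polynomials $\nabla g_i\cdot\nabla g_j-m_i\mathbf 1\{i=j\}$. By (a), there are sets $\Omega$ with $\Lim Q(\Omega)=1$ and the following property. For $x\in\Omega$, the Gram matrix of the vectors $\nabla g_j/\sqrt{m_j}$ has norm at most $(1+\eta)^2$ throughout the ball of radius $R$ around $x$. Integrating along the segment from $x$ to $x'$ gives the claim.

(d) Consider polynomials, with fixed coefficients, in finitely many primitive elements. Let $\mathcal A_m$ be the closure, for the norm $\Lim\|\cdot\|$, of those that have degree at most $m$ in $x$. We show by induction that $\mathbf H_0\oplus\dots\oplus\mathbf H_m\subset\mathcal A_m$. The case $m=0$ is clear.

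Let $h\in\mathbf H_j$ and $h'\in\mathbf H_{m-j}$, with $1\le j<m$. By the induction hypothesis and hypercontractivity, $hh'\in\mathcal A_m$. The components of $hh'$ of order below $m$ lie in $\mathcal A_{m-1}$, so its component of order $m$ lies in $\mathcal A_m$. The orthogonal complement of all these components in the Hilbert space $\mathbf H_m$ is the space of primitive elements, which also lies in $\mathcal A_m$. This completes the induction.

Now let $f$ be as in (d), with Lipschitz constant at most $B$. Its components of order above $m$ have total squared norm at most $B^2/m$. Hence $f$ is within $\epsilon$ of a polynomial in finitely many primitive elements. By the Gram--Schmidt process in each order, $g$ extends to a frame $g'$ whose span contains these elements. Clipping the polynomial to $[0,M]$ gives $u$ and does not increase the error. \qed

\section*{Appendix B: Proofs of Lemmas \ref{lem:truncation} and \ref{lem:uniform}}

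\begin{proof}[Proof of Lemma \ref{lem:truncation}]
Take an optimal coupling for $\T_R$, and let $\alpha$ be the probability that $|X-X'|>R$. If $\alpha=0$, there is nothing to prove. By \eqref{eq:talagrand}, $\alpha\le\T_R^2/R^2\le8K/R^2$.

Let $\mu$ and $\mu'$ be the conditional laws of $X$ and $X'$ given this event. Conditioning on a binary variable raises the average divergence by at most $\log2$. Hence $\alpha\KL(\mu\|Q)\le K+1$, and likewise for $\mu'$. By \eqref{eq:talagrand}, $\W_2^2(\mu,\mu')\le8(K+1)/\alpha$. Replacing this part of the coupling by an optimal coupling of $\mu$ and $\mu'$ gives
\[
\W_s^s(P,P')\le\T_R^s+\alpha^{1-s/2}\big(8(K+1)\big)^{s/2}\le\T_R^s+8(K+1)R^{s-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
Let $p_1,\dots,p_N$ be an orthonormal basis of the polynomials of degree at most $k$, where now $N=\binom{d+k}k$. Put $M=\sqrt{n/N}$, so that $M\to\infty$. It suffices to show that
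\begin{equation}\label{eq:deviation}
\E\,\Xi_L\le\frac{2L(K+1)}{\log M}+\frac2L+\frac{C_{k,L}}{\sqrt M},
\end{equation}
where $C_{k,L}$ depends only on $k$ and $L$.

Let $B=\{x:\sum_l|\jet_xp_l|^2\le2^kNM\}$. By \eqref{eq:jet}, $Q(B^c)\le1/M$. Since $|f^\lambda|\le L$, inequality \eqref{eq:entropy} shows that replacing $f^\lambda$ by $f^\lambda\mathbf 1_B$ costs at most the first term of \eqref{eq:deviation}.

The infimum defining $f^\lambda(x)$ may be restricted to $|x'-x|\le\sqrt2L$. For finite $\lambda$, changing $(u,\lambda)$ to $(u',\lambda')$ therefore changes $f^\lambda$ by at most $\sup|u-u'|+2L^2|\lambda-\lambda'|$. By the Arzel\`a--Ascoli theorem, we may restrict $(u,\lambda)$ to a finite set that depends only on $L$, with $\lambda=\infty$ included. This costs at most the second term.

Fix one such pair, and write $f_g$ for the function built from $g=(g_1,\dots,g_L)$. By \eqref{eq:jet},
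\[
|f_g^\lambda(x)-f_{g'}^\lambda(x)|\le Le^{L^2}\Big(\sum_{j=1}^L|\jet_x(g_j-g'_j)|^2\Big)^{1/2}.
\]
Let $\xi_i$ and $\xi_{ij}$ be independent standard Gaussian scalars and vectors, respectively. Conditionally on $\omega$, the Sudakov--Fernique inequality gives
\begin{align*}
\E\sup_g\sum_{i:\,\omega_i\in B}\xi_if_g^\lambda(\omega_i)
&\le Le^{L^2}\,\E\sup_g\sum_{j=1}^L\sum_{i:\,\omega_i\in B}\langle\xi_{ij},\jet_{\omega_i}g_j\rangle\\
&\le L^2e^{L^2}\Big(\sum_{i:\,\omega_i\in B}\sum_l|\jet_{\omega_i}p_l|^2\Big)^{1/2}
\le L^2e^{L^2}\sqrt{2^knNM}.
\end{align*}
The expected supremum of the absolute value is at most twice this bound plus $L\sqrt n$. By symmetrization, the expected deviation for this pair is at most $C_{k,L}\sqrt{NM/n}=C_{k,L}/\sqrt M$. Summing over the finite set of pairs proves \eqref{eq:deviation}.
\end{proof}

\end{document}
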